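# HSIC beyond the Median Heuristic: Phase Transitions and Optimal Power in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-Schmidt independence criterion (HSIC) is known to lose power against nonlinear dependence in high dimensions, one polynomial degree at a time. That theory assumes bandwidths at least of the order of the median distance. We study Gaussian kernels without this restriction. We first find the null limit of the studentized HSIC across all bandwidth scales. It has a sharp phase transition, past which the statistic collapses to zero and stable laws appear. We then show that a scan over small bandwidths, valid in finite samples under every null distribution, detects each polynomial degree of dependence between spherical vectors at the minimax rate. Finally, we determine the exact sample-size exponent for detecting dependence through a large number of latent classes. The scan attains this exponent, while bandwidths of median order are powerless. On one part of the boundary, HSIC is asymptotically the likelihood ratio test. On another, optimality forces the bandwidth to reach the phase transition.

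## 1 Introduction

Let $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ be random vectors whose independence is to be tested from $n$ observations. The distance correlation (Székely et al., 2007) and the HSIC (Gretton et al., 2007) are standard tools for this task, since they characterize independence in any fixed dimension.

Their behavior changes as the dimensions grow. Zhu et al. (2020) showed that both reduce to measures of linear dependence when $p$ and $q$ are very large. Gao et al. (2021) proved a central limit theorem for the distance correlation and recovered some nonlinear power in moderate dimensions. For Gaussian data, Han & Shen (2021) found that a large class of kernels and bandwidths share one power function. Zhang, Zhang & Zhou (2023) gave sufficient conditions for a normal null limit of HSIC and expanded it by polynomial degree. They concluded that dependence first appearing at degrees $(s,t)$ calls for $n\gg p^{s-1}q^{t-1}$ when the coordinates are weakly dependent, and asked how power might be improved. Yan & Zhang (2023) obtained a related hierarchy for two-sample tests.

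The power analysis of Zhang et al. (2023) requires the bandwidth of a Gaussian kernel to be at least of order $p^{1/2}$. In fixed dimensions, however, optimal tests use small bandwidths (Albert et al., 2022; Li & Yuan, 2024). We ask how far the bandwidth can be reduced in high dimensions, and how much power this recovers.

The answers depend on one parameter $b$. For vectors uniform on spheres of radii $p^{1/2}$ and $q^{1/2}$, with bandwidths $\gamma_{\mathbf x}$ and $\gamma_{\mathbf y}$, it is given by $b^2=p/\gamma_{\mathbf x}^4+q/\gamma_{\mathbf y}^4$. The median heuristic has $b\to0$. Our main contributions are:

1. We give one formula for the null limit across all bandwidth scales. It yields a necessary and sufficient condition for a standard normal limit, with a transition at $b^2=\log n$.
2. We show that the single choice $\gamma_{\mathbf x}=p^{1/4}$, $\gamma_{\mathbf y}=q^{1/4}$ is minimax rate optimal at every fixed pair of degrees.
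3. For two weak views of one of $M$ latent classes, we find the optimal sample size $M^{\theta^*+o(1)}$ among all tests. Here $\theta^*\in[1/2,1)$ is explicit. A bandwidth scan attains it, whereas median-order bandwidths fail at every exponent below one.

The null transition is of the kind known for the random energy model (Bovier et al., 2002; Ben Arous et al., 2005), and found for kernel density estimation by Biroli & Mézard (2024). Those results concern sums of independent terms. Our detection boundary has the shape found by Ingster (1997) and Donoho & Jin (2004) for independent sparse mixtures. Here the $\binom n2$ distances are dependent, $n$ may far exceed $p+q$, and the lower bound covers tests that use the full data.

Section 2 fixes notation. Section 3 treats the null distribution and Section 4 treats power. Section 5 gives examples and Section 6 concludes. The proofs are in the Supplement.

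## 2 Preliminaries

We use $K(\mathbf x_1,\mathbf x_2)=\exp\{-\|\mathbf x_1-\mathbf x_2\|^2/(2\gamma_{\mathbf x}^2)\}$ and the analogous kernel $L$ for $\mathbf y$. Bandwidths are deterministic. They may depend on $n$, as may the dimensions and distributions.

We identify a kernel with its $n\times n$ sample matrix, with the diagonal set to zero. Among symmetric matrices with zero diagonal, let $\mathcal U$ be the orthogonal projection onto those with zero row sums. It annihilates matrices with off-diagonal entries $a_i+a_j$. With dots denoting sums,
$$\langle\mathcal UA,\mathcal UB\rangle=\langle A,B\rangle-\frac{2\sum_iA_{i\cdot}B_{i\cdot}}{n-2}+\frac{A_{\cdot\cdot}B_{\cdot\cdot}}{(n-1)(n-2)}.\tag1$$
The unbiased estimator of HSIC is $\mathrm{HSIC}_n=\langle\mathcal UK,\mathcal UL\rangle/\{n(n-3)\}$ (Székely & Rizzo, 2014). The statistic of Zhang et al. (2023) is
$$Z_n=\frac n{\sqrt2}\,\frac{\langle\mathcal UK,\mathcal UL\rangle}{\|\mathcal UK\|_F\|\mathcal UL\|_F},$$
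with $0/0=0$. The population version of the last ratio is
$$\mathrm{hCorr}^2=\mathrm{HSIC}(\mathbf x,\mathbf y)\{\mathrm{HSIC}(\mathbf x,\mathbf x)\mathrm{HSIC}(\mathbf y,\mathbf y)\}^{-1/2}.$$
We will use a classical permutation variance calculation.

**Lemma 1.** *If $\mathbf x$ and $\mathbf y$ are independent and $n\ge4$, then $EZ_n^2\le n/(n-3)$, conditionally on the two unordered samples.*

For $\mathbf z\in\{\mathbf x,\mathbf y\}$, of dimension $d$, put $D_{ij}=\|\mathbf z_i-\mathbf z_j\|^2$ and
$$\xi_{ij}=\frac{ED_{12}-D_{ij}}{\mathrm{sd}(D_{12})},\qquad\rho_{\mathbf z}=E\xi_{12}\xi_{13},\qquad b_{\mathbf z}=\frac{\mathrm{sd}(D_{12})}{2\gamma_{\mathbf z}^2},\qquad b^2=b_{\mathbf x}^2+b_{\mathbf y}^2.$$
The kernel for $\mathbf z$ is then proportional to $\exp(b_{\mathbf z}\xi_{ij})$. We write $\Phi$ for the standard normal distribution function.

## 3 Asymptotic Properties across Bandwidths

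We assume that the distances are approximately Gaussian in a moderate deviation range.

**(A)** For $\mathbf z\in\{\mathbf x,\mathbf y\}$, $\limsup\rho_{\mathbf z}<1/3$. Moreover, for every fixed $C$, uniformly over complex $|t_i|\le C\sqrt{\log n}$,
$$Ee^{t_1\xi_{12}+t_2\xi_{23}+t_3\xi_{34}+t_4\xi_{41}}=\{1+o(1)\}\exp\Big\{\tfrac12\sum_it_i^2+\rho_{\mathbf z}(t_1+t_3)(t_2+t_4)\Big\}.$$

This assumption does not involve the bandwidths.

**Proposition 1.** *Assumption (A) holds for $\mathbf z$ in either of the following cases.*

1. *In some orthonormal basis the coordinates are independent, with variances $v_j$ satisfying $(\log n)^3(\sum v_j^3)^2/(\sum v_j^2)^3\to0$. Their standardized versions are uniformly sub-Gaussian, with kurtoses bounded by a constant below 5.*
2. *The vector is uniform on a sphere and $\log^2n=o(d)$. In this case $\rho_{\mathbf z}=0$.*

To state the null limit, define
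$$\tau_n=\frac{\log n-b^2}{b},\qquad\omega_{\mathbf z}=\frac{e^{\rho_{\mathbf z}b_{\mathbf z}^2}-1}{(e^{b_{\mathbf z}^2}-2e^{\rho_{\mathbf z}b_{\mathbf z}^2}+1)^{1/2}}.$$

**Theorem 1.** *Assume independence and (A). Suppose $\tau_n\to\tau\in[-\infty,\infty]$ and $\omega_{\mathbf x}\omega_{\mathbf y}\to\omega$. If $\tau<\infty$, suppose also that $b_{\mathbf x}\asymp b_{\mathbf y}$. Then*
$$Z_n\xrightarrow d\omega\,\frac{\mathcal N_1^2-1}{\sqrt2}+\{\Phi(\tau)-\omega^2\}^{1/2}\mathcal N_2,$$
*where $\mathcal N_1,\mathcal N_2$ are independent standard normal variables. The limit is standard normal if and only if $\tau=\infty$ and $\omega=0$.*

The chi-squared term appears only when $b_{\mathbf x}$ and $b_{\mathbf y}$ are both of order one, and it is absent for spherical vectors. The factor $\Phi(\tau)$ is the share of the variance carried by pairs common enough to occur in the sample.

In this setting, the fourth-moment condition of Zhang et al. (2023) amounts to $e^{4b^2}/n\to0$. It therefore stops at a quarter of the true threshold for $b^2$.

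Past the threshold, a few unusually close pairs determine the fluctuations.

**Theorem 2.** *Assume independence, (A), $b_{\mathbf x}\asymp b_{\mathbf y}$ and $2\sqrt{\log n}/b\to\eta\in(1,2)$. Define $u_n$ by $\binom n2\{1-\Phi(u_n)\}=1$, and put $a_n=e^{bu_n-b^2/2}$. Then*
$$\binom n2\frac{\mathrm{HSIC}_n}{a_n\,EK_{12}\,EL_{12}}$$
*converges to the mean-zero stable law with Lévy measure $\eta y^{-1-\eta}dy$ on $(0,\infty)$.*

## 4 Statistical Insights into the Bandwidth

In this section all statistics are computed from the normalized vectors $\sqrt p\,\mathbf x/\|\mathbf x\|$ and $\sqrt q\,\mathbf y/\|\mathbf y\|$, with zero vectors left unchanged. When the directions are uniform, $b_{\mathbf z}^2=d/\gamma_{\mathbf z}^4$.

Let $Z_n(j,k)$ be the statistic with $\gamma_{\mathbf x}=(p/j)^{1/4}$ and $\gamma_{\mathbf y}=(q/k)^{1/4}$. The *scan test* rejects when
$$\max_{1\le j,k\le\log n}\frac{Z_n(j,k)}{jk}>\frac2{\sqrt\alpha},\tag2$$
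where $j,k$ are integers. By Lemma 1 and a union bound, its size is at most
$$\frac\alpha4\cdot\frac n{n-3}\Big(\frac{\pi^2}6\Big)^2\le\alpha\qquad(n\ge10)$$
under every independent law. This bound is conditional, so the exact permutation critical value is no larger. Our consistency results therefore also apply to the permutation version.

### 4.1 Dependence of a fixed degree

Suppose both directions are uniform, with an arbitrary joint law. Let $N_{d,s}\sim d^s/s!$ be the dimension of the spherical harmonics of degree $s$. Let $\Delta_{st}$ be the sum of squared covariances between orthonormal bases of degree-$s$ harmonics of $\mathbf x$ and degree-$t$ harmonics of $\mathbf y$.

**Theorem 3.** *Let $p,q\to\infty$.*

1. *There are probability weights $\pi_{\mathbf z}$ such that*
$$\mathrm{hCorr}^2=\sum_{s,t\ge1}\{\pi_{\mathbf x}(s)\pi_{\mathbf y}(t)\}^{1/2}\frac{\Delta_{st}}{(N_{p,s}N_{q,t})^{1/2}}.$$
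*For fixed $s$ and bounded $b_{\mathbf z}$, they satisfy $\pi_{\mathbf z}(s)\sim b_{\mathbf z}^{2s}/\{s!(e^{b_{\mathbf z}^2}-1)\}$.*
2. *Suppose the joint density of the directions, relative to the product of uniform laws, is uniformly bounded. Then $n\,\mathrm{hCorr}^2\to\infty$ implies $Z_n\to\infty$ in probability. In particular, the scan is consistent if $n\Delta_{st}\gg p^{s/2}q^{t/2}$ for some fixed $s,t$.*
3. *Fix $s,t$. If $0<\delta\le\delta_0(s,t)$ and $n\delta\ll p^{s/2}q^{t/2}$, every level-$\alpha$ test has power at most $\alpha+o(1)$ against some such law with density at most 2 and $\Delta_{st}\ge\delta$.*

The bandwidth thus selects degrees through Poisson weights. At the median scale, the $(s,t)$ term has order $\Delta_{st}p^{1/2-s}q^{1/2-t}$. At $b_{\mathbf x}=b_{\mathbf y}=1$ it has the optimal order $\Delta_{st}p^{-s/2}q^{-t/2}$. For instance, $\Delta_{33}\asymp1$ is detected once $n\gg(pq)^{3/2}$.

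### 4.2 Dependence through many latent classes

The rest of the scan is needed when the useful degrees grow with $n$. Let $\ell_1,\dots,\ell_n$ be independent uniform labels in $\{1,\dots,M\}$, and let
$$\mathbf x_i=\sqrt{\lambda_{\mathbf x}}\,\mathbf u_{\ell_i}+\sqrt{1-\lambda_{\mathbf x}}\,\boldsymbol\varepsilon_i,\qquad\mathbf y_i=\sqrt{\lambda_{\mathbf y}}\,\mathbf v_{\ell_i}+\sqrt{1-\lambda_{\mathbf y}}\,\boldsymbol\varepsilon_i'.\tag3$$
All centers and noise vectors are independent standard normal vectors. Neither the centers nor the labels are observed. Given the centers, the observations are independent copies of a dependent pair. Probabilities below also average over the centers.

The critical scale is $\lambda_{\mathbf z}=(r_{\mathbf z}\log M/d)^{1/2}$ with fixed $r_{\mathbf x},r_{\mathbf y}>0$. Put $r=r_{\mathbf x}+r_{\mathbf y}$ and
$$\theta^*(r)=\begin{cases}1-r/2,&r\le2/3,\\(r+2)^2/(16r),&2/3\le r\le2,\\1/2,&r\ge2.\end{cases}$$

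**Theorem 4.** *In model (3), let $M\to\infty$, $\log^3M=o\{\min(p,q)\}$ and $n=M^{\theta+o(1)}$ with $0<\theta<1$.*

1. *If $\theta<\theta^*(r)$, the total variation distance between the sample and a sample of independent standard normal vectors tends to zero. No test has nontrivial power.*
2. *If $\theta>\theta^*(r)$, the power of the scan test tends to one.*
3. *If $\theta>1/2$ and $b^2=o(\log n)$, then $Z_n\xrightarrow dN(0,1)$. If $2/3\le r\le2$ and $0<c<1$, there is a $\theta>\theta^*(r)$ for which the same holds whenever $b^2\le c\log n$.*

The scan uses no knowledge of $M$, $r_{\mathbf x}$ or $r_{\mathbf y}$. By part 3, even the bandwidth that is optimal at every fixed degree is powerless here. For $2/3\le r\le2$, no bandwidth with $b^2/\log n$ bounded by a constant below one attains the boundary.

For $r<2/3$, HSIC also attains the optimal limiting power.

**Theorem 5.** *Under the assumptions of Theorem 4, let $r<2/3$ and $n\sim\sqrt2\,\nu M^{1-r/2}$ with $\nu>0$. Take $\gamma_{\mathbf z}^2=1/\lambda_{\mathbf z}$. Then $Z_n\xrightarrow dN(\nu,1)$ under (3). Under the standard normal null, $Z_n\xrightarrow dN(0,1)$ and the likelihood ratio $\mathcal L_n$ of the full sample satisfies*
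$$\log\mathcal L_n=\nu Z_n-\nu^2/2+o_P(1).$$
*Hence rejecting when $Z_n>\Phi^{-1}(1-\alpha)$ is asymptotically most powerful, with limiting power $\Phi\{\nu-\Phi^{-1}(1-\alpha)\}$.*

## 5 Examples

The following values are computed from the theorems.

**Example 1.** Let $\mathbf x,\mathbf y$ be independent standard normal vectors in $\mathbb R^d$, without normalization. Suppose $\log^3n=o(d)$ and use a common bandwidth $\gamma$. Then $\rho_{\mathbf z}=1/4$ and $b^2=4d/\gamma^4$.

| Bandwidth | Limit of $Z_n$ |
|---|---|
| $\gamma^4\gg d$ | $N(0,1)$ |
| $\gamma^4/d\to c\in(0,\infty)$ | normal plus centered chi-squared |
| $(4+\epsilon)d/\log n\le\gamma^4\ll d$ | $N(0,1)$ |
| $\gamma^4=4d/\log n$ | $N(0,1/2)$ |
| $\gamma^4\le(4-\epsilon)d/\log n$ | $0$ |

**Example 2.** In model (3), the values $r=1/2,1,2$ give optimal exponents $3/4$, $9/16$ and $1/2$. Median-order bandwidths fail for every exponent below one in all three cases.

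## 6 Conclusion and Discussion

A polynomial part of the sample cost of high-dimensional HSIC comes from the median heuristic. For spherical marginals, a bandwidth of order $d^{1/4}$ removes this part at every fixed degree. Reducing it to order $(d/\log n)^{1/4}$ also gives optimal detection of many latent classes. That second scale is where the normal null limit ends.

The size guarantee for (2) is distribution free, but our optimality results assume uniform marginal directions. They do not give uniform power against unrestricted dependence. It remains to adapt the scan to unknown anisotropic marginals, and to find the exact power on the boundary when $r\ge2/3$.

## References

- Albert, Laurent, Marrel & Meynaoui (2022). Adaptive test of independence based on HSIC measures. *Ann. Statist.*
- Arratia, Goldstein & Gordon (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*
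- von Bahr & Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
- Banks, Moore, Vershynin, Verzelen & Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory.*
- Ben Arous, Bogachev & Molchanov (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields.*
- Biroli & Mézard (2024). Kernel density estimators in large dimensions. arXiv preprint.
- Bovier, Kurkova & Löwe (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*
- Donoho & Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*
- Gao, Fan, Lv & Shao (2021). Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.*
- Gretton, Fukumizu, Teo, Song, Schölkopf & Smola (2007). A kernel statistical test of independence. *NeurIPS.*
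- Hall (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.*
- Han & Shen (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.
- Ingster (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*
- Li & Yuan (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *JMLR.*
- Székely & Rizzo (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.*
- Székely, Rizzo & Bakirov (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.*
- Yan & Zhang (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika.*
- Zhang, Zhang & Zhou (2023). Statistical insights into HSIC in high dimensions. *NeurIPS.*
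- Zhu, Zhang, Yao & Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.*

# Supplement

Throughout, we rescale $K$ and $L$ to have mean one at independent arguments. For a symmetric kernel $g$, define the Hoeffding projection
$$\Pi g_{12}=g_{12}-E(g_{12}\mid1)-E(g_{12}\mid2)+Eg_{12},$$
where the conditioning is on the indicated observation. Put
$$H=\Pi K,\quad G=\Pi L,\quad h_{ij}=H_{ij}G_{ij},\quad\sigma_{\mathbf x}^2=EH_{12}^2,\quad\sigma_{\mathbf y}^2=EG_{12}^2,\quad\sigma=\sigma_{\mathbf x}\sigma_{\mathbf y}.$$
Then $\mathcal UK=\mathcal UH$ and $\mathcal UL=\mathcal UG$. For kernels, $\|\cdot\|_a$ is the $L^a$ norm and $\|\cdot\|_{\rm op}$ is the norm of the integral operator. By (1),
$$\|A-\mathcal UA\|_F^2\le\frac2{n-2}\sum_iA_{i\cdot}^2.\tag{S.1}$$

## S.1 Proofs of Lemma 1 and Proposition 1

If $A=\mathcal UA$, then sums over distinct indices satisfy $\sum A_{ij}A_{ik}=-\|A\|_F^2$ and $\sum A_{ij}A_{kl}=2\|A\|_F^2$. Let $B=\mathcal UB$, and let $B^\pi$ be a uniformly random relabeling of $B$. With $(n)_k$ denoting falling factorials,
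$$E\langle A,B^\pi\rangle^2=\|A\|_F^2\|B\|_F^2\Big\{\frac2{(n)_2}+\frac4{(n)_3}+\frac4{(n)_4}\Big\}=\frac{2\|A\|_F^2\|B\|_F^2}{n(n-3)}.\tag{S.2}$$
This proves Lemma 1.

In case 1 of Proposition 1, let $k_j$ be the kurtoses. Then $\mathrm{var}(D_{12})=\sum v_j^2(2k_j+2)$ and $\mathrm{cov}(D_{12},D_{13})=\sum v_j^2(k_j-1)$. This gives the bound on $\rho_{\mathbf z}$. The exponent in (A) is a sum of independent centered subexponential variables. Expanding their log moment generating functions to second order leaves the error
$$O\Big\{\max_i|t_i|^3\sum v_j^3\big/\big(\sum v_j^2\big)^{3/2}\Big\}=o(1).$$

In case 2, $\xi_{ij}=\sqrt d\,U_i^TU_j$ for uniform unit vectors $U_i$. For complex $a$,
$$Ee^{\sqrt d\,a^TU}=F(a^Ta),\qquad F(w)={}_0F_1(;d/2;dw/4).$$
The product formula for Bessel functions gives $F(w)=\prod_j(1+w/w_j)$ with $w_j>0$. The first two Taylor coefficients give $\sum w_j^{-1}=1/2$ and $\sum w_j^{-2}=1/\{2(d+2)\}$. Thus $F(w)\sim e^{w/2}$ uniformly for $|w|=o(\sqrt d)$.

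Integrating out $U_1$ and $U_3$ in (A) now leaves
$$e^{\sum t_i^2/2}\,E\big[e^{(t_1t_4+t_2t_3)U_2^TU_4}\{1+o(1)\}\big].$$
The expectation tends to one because $\log n=o(\sqrt d)$. $\square$

## S.2 Proof of Theorem 1

By passing to subsequences, assume that $\rho_{\mathbf z}$, $b_{\mathbf z}$ and $b_{\mathbf z}/\sqrt{\log n}$ have limits, possibly infinite. Call the last limit $B_{\mathbf z}$.

In Steps 1–4 we assume $B_{\mathbf x}^2+B_{\mathbf y}^2\le1$. Then $(\log n-b_{\mathbf z}^2)/b_{\mathbf z}\to\infty$ on each side. This is immediate if $\tau=\infty$, and otherwise follows from $b_{\mathbf x}\asymp b_{\mathbf y}$.

**Step 1: one kernel.** In this step only, we drop the subscript $\mathbf x$. Put $w=E(K_{12}\mid\mathbf x_1)$ and $\kappa=e^{\rho b^2}$. Assumption (A) gives
$$EK^2\sim e^{b^2},\qquad\|w\|_2^2\sim\kappa,\qquad\langle w,Kw\rangle\sim\kappa^2,\qquad\mathrm{tr}K^4\sim\kappa^4,$$
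where $K$ is viewed as a positive operator in the last two expressions. Also $\sigma^2=EK^2-2\|w\|_2^2+1$. There are three cases.

- If $b$ has a finite positive limit, these relations force the largest eigenvalue of $K$ to be $\kappa+o(1)$ and the second to be $o(1)$. They also force $w/\|w\|_2$ to approach the leading eigenvector. Hence $\|H-(w-1)\otimes(w-1)\|_{\rm op}\to0$.
- If $b\to\infty$, then $\|H-K\|_2=o(\sigma)$. Since $|H_{12}|\le K_{12}+w_1+w_2+1$, the kernel $|H|$ has operator norm $O(\kappa)=o(\sigma)$.
- If $b\to0$, use $\|H/b-\Pi\xi\|_4=O(b)$, which holds uniformly for $b\le1$. Applying the first case at arbitrarily small fixed $b$ shows that $\|\Pi\xi\|_{\rm op}\to0$. Since $E(\Pi\xi)^2=1-2\rho$, again $\|H\|_{\rm op}=o(\sigma)$.

Fix $\bar\rho<1/3$ that eventually bounds both $\rho_{\mathbf x}$ and $\rho_{\mathbf y}$. Put $s=2/(1+\bar\rho)\in(3/2,2]$. Then
$$E|H_{12}H_{13}|^s\le C\sigma^{2s}.\tag{S.3}$$
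For $b\le1$, this follows from $\|H\|_4=O(\sigma)$. For $b\ge1$, conditional Jensen's inequality bounds the left side by
$$CE(K_{12}K_{13})^s\le Ce^{b^2\{s^2(1+\rho)-s\}}\le Ce^{sb^2}.$$

Finally, suppose $b\to\infty$ and tilt the law of a pair by $H^2/\sigma^2$. In total variation this is asymptotically the tilt by $K^2/EK^2$. Under that tilt, $H/K\to1$ in probability and $\xi-2b\xrightarrow dN(0,1)$ by (A). Therefore
$$\{\log(|H|/\sigma)-b^2\}/b\xrightarrow dN(0,1).\tag{S.4}$$
For bounded $b$, the variable $|H|/\sigma$ is tight under the tilt by $H^2/\sigma^2$.

**Step 2: truncation.** Taking tensor products in Step 1 gives $\|h/\sigma-\omega\,e\otimes e\|_{\rm op}\to0$. When $\omega>0$, the function $e$ has mean zero, variance one and bounded fourth moment. When $\omega=0$, we omit all terms involving $e$.

Let $Q$ be the law tilted by $h^2/\sigma^2$, which is the product of the two tilts above. Step 1 gives
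$$Q(|h|\le yn\sigma)\to\Phi(\tau)\quad\text{for every fixed }y>0.$$
Choose $\epsilon_n\to0$ so slowly that this also holds at $y=\epsilon_n$, and that $Q(\epsilon_n<|h|/(n\sigma)\le1/\epsilon_n)=o(\epsilon_n)$. Put $h'=h1(|h|\le\epsilon_nn\sigma)$. Then
$$\frac n\sigma E|h-h'|=E_Q\Big[\frac{n\sigma}{|h|};\ |h|>\epsilon_nn\sigma\Big]\to0.$$
Since $h=\Pi h$, we obtain $\sum_{i\ne j}(h-\Pi h')_{ij}=o_P(n\sigma)$.

Set $g=\Pi h'/\sigma-\omega\,e\otimes e$. If $\tau=\infty$, then $\|\Pi h'-h\|_2=o(\sigma)$. Otherwise both $b_{\mathbf z}$ diverge, so $\omega=0$ and $\|h'\|_{\rm op}\le\||h|\|_{\rm op}=o(\sigma)$. This implies $\|\Pi h'-h'\|_2=o(\sigma)$. In both cases,
$$\|g\|_{\rm op}\to0,\qquad Eg^2\to\Phi(\tau)-\omega^2.$$
The truncation and (S.3) also give
$$Eg^4=O(1+\epsilon_n^2n^2)=o(n^2),\qquad Eg_{12}^2g_{13}^2=O(1+n^{4-2s})=o(n).\tag{S.5}$$

**Step 3: the limit.** We follow the martingale method of Hall (1984). For fixed $t$, consider the differences
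$$te_j/\sqrt n+\sqrt2\,n^{-1}\sum_{i<j}g_{ij}.$$
Their fourth moments sum to $o(1)$ by (S.5). The sum of their conditional variances has mean $t^2+Eg^2+o(1)$. Its variance is
$$O\big(n^{-1}Eg_{12}^2g_{13}^2+\|g\|_{\rm op}^2Eg^2+\|g\|_{\rm op}^2\big)=o(1).$$
By the martingale central limit theorem, $n^{-1/2}\sum e_j$ and $(\sqrt2n)^{-1}\sum_{i\ne j}g_{ij}$ have independent normal limits. Thus $\langle H,G\rangle/(\sqrt2n\sigma)$ has the limit stated in the theorem.

**Step 4: centering and studentization.** We have $EH_{i\cdot}^2\le n\sigma_{\mathbf x}^2$ and $EH_{i\cdot}H_{k\cdot}=\sigma_{\mathbf x}^2$ for $i\ne k$. By (S.1), (1) and independence,
$$\|H-\mathcal UH\|_F^2=O_P(n\sigma_{\mathbf x}^2),\qquad\langle\mathcal UH,\mathcal UG\rangle=\langle H,G\rangle+O_P(\sqrt n\,\sigma).\tag{S.6}$$
Truncate $H$ at $\epsilon_nn\sigma_{\mathbf x}$, with $\epsilon_n\to0$ slowly. Step 1 shows that this removes $o(\sigma_{\mathbf x}^2)$ of its second moment. The bounds used for (S.5) show that the average of the truncated squares has variance $o(\sigma_{\mathbf x}^4)$.

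Hence $\|H\|_F$ and $\|\mathcal UH\|_F$ both equal $n\sigma_{\mathbf x}\{1+o_P(1)\}$. The same holds for $G$, which finishes this case.

**Step 5: smaller bandwidths.** Suppose $B_{\mathbf x}^2+B_{\mathbf y}^2>1$. We must show that $Z_n\to0$. Both $B_{\mathbf z}$ are positive. Choose $0<v_{\mathbf z}<\min(B_{\mathbf z},1)$ with $v_{\mathbf x}^2+v_{\mathbf y}^2>1$, taking $v_{\mathbf z}^2>1/2$ if $B_{\mathbf z}\ge1$.

Let $K'$ retain the entries of $K$ with $\xi_{ij}>2v_{\mathbf x}\sqrt{\log n}$. There are $O_P(n^{2-2v_{\mathbf x}^2})$ of them. We claim that
$$\|K-K'\|_F=o_P(\|K\|_F),\qquad\|\mathcal UK\|_F/\|K\|_F\to1.$$
For $B_{\mathbf x}<1$, this follows from Steps 1 and 4. The fraction of squared mass retained by $K'$ increases with $b_{\mathbf x}$, so the first assertion extends to $B_{\mathbf x}\ge1$. In that case $K'$ has $o_P(n)$ nonzero entries, and (S.1) gives the second assertion. Define $L'$ likewise.

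By (S.2), replacing $K,L$ by $K',L'$ in the numerator changes $Z_n$ by $o_P(1)$. The map $\mathcal U$ is bounded in the entrywise $\ell^1$ norm $|\cdot|_1$, uniformly in $n$. Conditionally on the unordered samples,
$$E|\langle\mathcal UK',L'\rangle|\le Cn^{-2}|K'|_1|L'|_1.$$
Cauchy–Schwarz now gives $Z_n=O_P(n^{1-v_{\mathbf x}^2-v_{\mathbf y}^2})+o_P(1)=o_P(1)$. $\square$

## S.3 Proof of Theorem 2

Put $J_{ij}=K_{ij}L_{ij}$ and $\zeta=(b_{\mathbf x}\xi^{\mathbf x}+b_{\mathbf y}\xi^{\mathbf y})/b$. Then $J=\{1+o(1)\}e^{b\zeta-b^2/2}$, and $\zeta$ satisfies the expansion in (A) with a correlation at most $\bar\rho$. In particular, $n^{2/\eta}\|J\|_\eta=a_nn^{o(1)}$.

**Step 1: reduction to $\Pi J$.** For martingale differences, $E|\sum D_j|^\eta\le2\sum E|D_j|^\eta$ (von Bahr & Esseen, 1965). By iteration, the sum of a completely degenerate kernel $g$ over distinct $k$-tuples has $L^\eta$ norm $O(n^{k/\eta}\|g\|_\eta)$.

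With the last two sums taken over distinct indices,
$$\binom n2\mathrm{HSIC}_n=\sum_{i<j}h_{ij}-\frac{\sum H_{ij}G_{ik}}{n-2}+\frac{\sum H_{ij}G_{kl}}{2(n-2)(n-3)}.$$
Those two sums are completely degenerate. Their contributions are $o_P(a_n)$ because $\eta>1$.

Interpolation gives $Ew^\eta\le Ce^{(\eta-1)\rho_{\mathbf x}b_{\mathbf x}^2}$, whereas $EK^\eta\sim e^{\eta(\eta-1)b_{\mathbf x}^2/2}$. The same comparison holds for $\mathbf y$. Hence $\|h-J\|_\eta\le n^{-c}\|J\|_\eta$ for some $c>0$. It therefore suffices to study $\sum_{i<j}\Pi J_{ij}/a_n$.

**Step 2: tails.** Uniformly for $0\le u\le C\sqrt{\log n}$,
$$P(\zeta>u)\sim1-\Phi(u).\tag{S.7}$$
For bounded $u$, this is weak convergence. For $u\to\infty$, tilt by $e^{u\zeta}$. The characteristic function of $\zeta-u$ is then $\{1+o(1)\}e^{-t^2/2}$ on $|t|\le C'u$, for every fixed $C'$. Fourier inversion gives
$$uE_uf\{u(\zeta-u)\}\to(2\pi)^{-1/2}\int f$$
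for integrable $f$ with compactly supported Fourier transform. Such functions approximate $e^{-y}1(y>0)$ from above and below in $L^1$. Undoing the tilt proves (S.7).

It follows that $\binom n2P(J>ya_n)\to y^{-\eta}$. Log-concavity of $1-\Phi$ bounds the left side by $Cy^{-\eta_n}$, with $\eta_n\to\eta$, whenever the corresponding level of $\zeta$ is at most $C\sqrt{\log n}$. For large $C$, higher levels contribute $o(a_n/n^2)$ to $EJ$ by (A). Chernoff's inequality also gives
$$n^3P(\zeta_{12}>u_n-1,\ \zeta_{13}>u_n-1)\le n^{3-4/(1+\bar\rho)+o(1)}\to0.\tag{S.8}$$

**Step 3: convergence.** Split $J/a_n$ at $\epsilon$ and $1/\epsilon$, and apply $\Pi$ to each piece. By the tail bounds, the sum of the small piece has limiting variance $O(\epsilon^{2-\eta})$. The sum of the large piece has limiting $L^1$ norm $O(\epsilon^{\eta-1})$.

For the middle piece, (S.8) shows that replacing $\Pi$ by ordinary centering costs $o(1)$ in $L^2$. Pairs with disjoint indices are independent. The Chen–Stein bound (Arratia et al., 1989) therefore approximates the joint counts in disjoint subintervals of $[\epsilon,1/\epsilon]$ by independent Poisson variables. Its error is $O(1/n)$ plus a constant multiple of the left side of (S.8).

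The middle sum thus converges to the compensated Poisson sum with intensity $\eta y^{-1-\eta}dy$ on $[\epsilon,1/\epsilon]$. Let $\epsilon\to0$. $\square$

## S.4 Proof of Theorem 3

**Part 1.** By the Funk–Hecke formula, the eigenvalue of $K$ on harmonics of degree $s$ is
$$\mu_s=\frac{(b_{\mathbf x}\sqrt p/2)^s\,\Gamma(p/2)}{\Gamma(p/2+s)}\cdot\frac{{}_0F_1(;p/2+s;pb_{\mathbf x}^2/4)}{{}_0F_1(;p/2;pb_{\mathbf x}^2/4)}.$$
For fixed $s$ and bounded $b_{\mathbf x}$, we have $\mu_s\sim(b_{\mathbf x}/\sqrt p)^s$ and $\sigma_{\mathbf x}^2\sim e^{b_{\mathbf x}^2}-1$. If $\mu_t'$ are the eigenvalues of $L$, then $\mathrm{HSIC}=\sum_{s,t\ge1}\mu_s\mu_t'\Delta_{st}$. Take $\pi_{\mathbf x}(s)=N_{p,s}\mu_s^2/\sigma_{\mathbf x}^2$, and likewise for $\mathbf y$.

**Part 2.** Let $f$ be the density and put $R=n\,\mathrm{hCorr}^2$. Under the product law, $h$ is a positive operator of norm at most $\sigma$. Its action on $f$ satisfies
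$$\|hf\|_2^2\le\sigma\langle f,hf\rangle=\sigma\,\mathrm{HSIC}.$$
Since $f$ is bounded, the variance formula for U-statistics gives $\mathrm{var}\langle H,G\rangle\le C(n^3\sigma\,\mathrm{HSIC}+n^2\sigma^2)$.

The first bound in (S.6) uses only the marginals. Together with Cauchy–Schwarz, it yields
$$\langle\mathcal UH,\mathcal UG\rangle/(n\sigma)=(1-1/n)R+O_P(1+\sqrt R).$$
Also $\|\mathcal UH\|_F\|\mathcal UG\|_F=O_P(n^2\sigma)$. Thus $R\to\infty$ implies $Z_n\to\infty$. For the scan, apply this to $Z_n(1,1)$ and use part 1.

**Part 3.** On each sphere, take the harmonics of the given degree that are odd under reflection of the first $\lfloor d/2\rfloor$ coordinates. These include all multilinear monomials with exactly one factor from those coordinates. The tensor product of the two spaces therefore has dimension $D\asymp p^sq^t$.

For an orthonormal basis $Y_a$ of this product and independent standard normal $g_a$, put
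$$W=D^{-1/2}\sum_ag_aY_a,\qquad f=1+\epsilon\tanh W,\qquad0<\epsilon\le1.$$
By oddness, $f$ is a density with uniform marginals, and $f\le2$.

The pointwise variance of $W$ has average one and is bounded, by the addition formula. Hence $E\langle W,\tanh W\rangle\ge c$. This inner product is $O(D^{-1/2})$-Lipschitz in $(g_a)$, and $\|W\|_2\to1$. With probability tending to one,
$$\Delta_{st}\ge\epsilon^2\langle W,\tanh W\rangle^2/\|W\|_2^2\ge\delta_0\epsilon^2.$$
Take $\epsilon^2=\delta/\delta_0$.

Given an independent copy $W'$, the variable $\langle\tanh W,\tanh W'\rangle$ is centered and $D^{-1/2}$-Lipschitz in $(g_a)$. By Gaussian concentration, the second moment of the mixture likelihood ratio is
$$E\{1+\epsilon^2\langle\tanh W,\tanh W'\rangle\}^n\le e^{n^2\epsilon^4/(2D)}\to1.$$
The average power is therefore at most $\alpha+o(1)$. This remains true after conditioning on $\Delta_{st}\ge\delta$. $\square$

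## S.5 Proof of Theorem 4, Parts 2 and 3

Here $1/2<\theta<1$. Write
$$\beta_{\mathbf z}^2=r_{\mathbf z}\log M,\qquad\beta^2=r\log M,\qquad m=\frac{n^2}{2M},\qquad k_0=\Big\lfloor\frac1{1-\theta}\Big\rfloor.$$
With probability tending to one, every class has at most $k_0$ observations and there are $\{1+o(1)\}m$ unordered pairs within classes. We condition on such labels. The two samples are then independent, and so are different classes.

**Step 1: a decomposition.** Write $H=H^0+H^1$, where $H^1$ retains the entries within classes. Split $G$ likewise. Suppose
$$\limsup b^2/\log n<1,\qquad\|H^1\|_F=o_P(n\sigma_{\mathbf x}),\qquad\|G^1\|_F=o_P(n\sigma_{\mathbf y}).\tag{S.9}$$
We claim that
$$Z_n=Z_n^0+\{1+o_P(1)\}\frac{\langle H^1,G^1\rangle}{\sqrt2\,n\sigma},\qquad Z_n^0\xrightarrow dN(0,1).\tag{S.10}$$

Choose one representative from each occupied class. These form a null sample of size $n-O(m)\sim n$, to which Section S.2 applies.

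By degeneracy, two entries of $H^0$ are uncorrelated unless they join the same two classes. The $O(nm)$ entries involving nonrepresentatives therefore contribute $O_P(\sqrt{nm}\,\sigma)$ to $\langle H^0,G^0\rangle$. Their contribution to $\|H^0\|_F$ is $o_P(n\sigma_{\mathbf x})$.

Similarly, $EH^0_{i\cdot}H^0_{k\cdot}$ is $O(n\sigma_{\mathbf x}^2)$ within a class and $O(\sigma_{\mathbf x}^2)$ otherwise. So (S.6) holds for $H^0,G^0$. Finally, (S.1) gives
$$\|H^1-\mathcal UH^1\|_F^2\le C\|H^1\|_F^2/n=o_P(n\sigma_{\mathbf x}^2).$$
All centering corrections to the numerator are thus $o_P(n\sigma)$, and the denominator is $n^2\sigma\{1+o_P(1)\}$. This proves (S.10).

**Step 2: the signal.** For a pair within a class, write $\mathbf x_j=\lambda_{\mathbf x}\mathbf x_i+(1-\lambda_{\mathbf x}^2)^{1/2}\mathbf g$, with $\mathbf g$ standard normal and independent of $\mathbf x_i$. Put $\mathcal N^{\mathbf x}_{ij}=\mathbf g^T\mathbf x_i/\|\mathbf x_i\|$, which is standard normal.

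With probability tending to one, all these variables are $O(\sqrt{\log M})$, and all $\|\mathbf x_i\|$ equal $\sqrt p+O(\sqrt{\log M})$. Uniformly over pairs within classes,
$$\xi^{\mathbf x}_{ij}=\beta_{\mathbf x}+\mathcal N^{\mathbf x}_{ij}+O(\log M/\sqrt p).$$
For $b=O(\sqrt{\log M})$, it follows that
$$K_{ij}L_{ij}=\{1+o(1)\}\exp(b_{\mathbf x}\beta_{\mathbf x}+b_{\mathbf y}\beta_{\mathbf y}+b\mathcal N_{ij}-b^2/2).\tag{S.11}$$
The $\mathcal N_{ij}$ are standard normal and independent across classes. On the same event,
$$|H_{ij}|/\sigma_{\mathbf x}\le M^{o(1)}e^{-b_{\mathbf x}^2/2}(K_{ij}+1).\tag{S.12}$$
For $b_{\mathbf x}\le1$, this uses $\sigma_{\mathbf x}\asymp b_{\mathbf x}$ and the mean value theorem.

Put $b'=\min(b,\sqrt{2\log m})$. Summing over unordered pairs within classes,
$$\log\sum e^{b\mathcal N_{ij}}=\log m+bb'-b'^2/2+o_P(\log M).\tag{S.13}$$
For the upper bound, apply Markov's inequality at $b'$ and use $\sum e^{b\mathcal N}\le(\sum e^{b'\mathcal N})^{b/b'}$. For the lower bound, select order $m$ pairs from distinct classes. Count those with $\mathcal N_{ij}>(1-\epsilon)b'$, and then let $\epsilon\to0$.

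Let $S(b_{\mathbf x},b_{\mathbf y})$ be the sum of (S.11) over these unordered pairs, and define
$$\Psi_\theta(v,r)=\theta-1+v\sqrt r-\tfrac12v^2-\tfrac12\big(v-\sqrt{4\theta-2}\big)_+^2.$$
By (S.13) and Cauchy–Schwarz,
$$\log_M\frac{S(b_{\mathbf x},b_{\mathbf y})}{ne^{b^2/2}}\le\Psi_\theta\big(b/\sqrt{\log M},r\big)+o_P(1).\tag{S.14}$$
Equality holds when $(b_{\mathbf x},b_{\mathbf y})$ is asymptotically proportional to $(\beta_{\mathbf x},\beta_{\mathbf y})$. For $S(b_{\mathbf x},0)$, equality holds with $b_{\mathbf x},r_{\mathbf x}$ in place of $b,r$.

The function $\Psi$ is strictly concave in $v$ and strictly increasing in $\theta$. At $\theta=\theta^*(r)$ and $r\le2$, direct substitution shows that its maximum is zero, attained at
$$v^*=\min\{\sqrt r,\sqrt{\theta^*(r)}\}.$$
For $r>2$, its value at this $v^*$ is positive.

**Step 3: failure of wider bandwidths.** Suppose $\limsup b/\sqrt{\log M}\le v<\sqrt\theta$, and that $\Psi_\theta(\cdot,r)<0$ on $[0,v]$. Apply (S.14) to $(b_{\mathbf x},b_{\mathbf y})$, $(b_{\mathbf x},0)$, $(0,b_{\mathbf y})$ and $(0,0)$.

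Together with (S.12) and $\|H^1\|_F\le|H^1|_1$, this gives (S.9) and $\langle H^1,G^1\rangle=o_P(n\sigma)$. Hence $Z_n\xrightarrow dN(0,1)$.

The first claim of part 3 is the case $v=0$. For the second, $v^*=\sqrt{\theta^*}$. Strict concavity and continuity therefore allow $v=\sqrt{c\theta}$ for $\theta$ slightly above $\theta^*$.

**Step 4: power of the scan.** Let $\theta>\theta^*(r)$ and put $\psi(a,r)=\Psi_\theta(a\sqrt r,r)$. Its two branches are
$$\theta-1+r(a-a^2/2)\qquad\text{and}\qquad-\theta+r(a-a^2)+a\sqrt{(4\theta-2)r}.$$
Thus $\psi$ is strictly increasing in $r$ for $0<a\le1$.

We have $\psi(0,r)<0<\psi(v^*/\sqrt r,r)$. Choose $a$ slightly above the first zero of $\psi(\cdot,r)$. Then
$$a^2r<\theta,\qquad\psi(a,r)>0>\max\{\psi(a,r_{\mathbf x}),\psi(a,r_{\mathbf y})\}.$$
The choices $b_{\mathbf z}^2=\lfloor a^2\beta_{\mathbf z}^2\rfloor$ belong to the scan, and they satisfy (S.9). Moreover,
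$$\langle H^1,G^1\rangle\ge2\{S(b_{\mathbf x},b_{\mathbf y})-S(b_{\mathbf x},0)-S(0,b_{\mathbf y})\}.$$
By (S.10) and the equality cases of (S.14), $Z_n\ge M^c$ with probability tending to one, for some $c>0$. This exceeds the logarithmic thresholds in (2). $\square$

## S.6 Proof of Theorem 4, Part 1

If $\theta<1/2$, all labels are distinct with probability tending to one. On that event the sample has exactly the null law. Since total variation increases with the sample size, we may now assume $\theta>1/2$.

We use a truncated second moment. See Banks et al. (2018) for the second moment method in mixtures with a fixed number of classes. Steps 1 and 2 hold for any $1/2<\theta<1$.

**Step 1: two labelings.** Let $P_0$ denote the null law. Let $\Lambda$ be the log likelihood ratio for the observations in one class of size $k\le k_0$, and let $P_1$ be their law under (3). Diagonalizing their covariance gives, for bounded $s$,
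$$\log E_1e^{s\Lambda}=\tfrac12s(1+s)\tbinom k2\beta^2+o(1).\tag{S.15}$$
The remainder is $O(p\lambda_{\mathbf x}^3+q\lambda_{\mathbf y}^3)$.

Call a labeling good if its classes have size at most $k_0$, and at most $n^{k_0}M^{1-k_0}\log M$ of them have size $k_0$. Labelings are good with probability tending to one.

Define $\widetilde{\mathcal L}\le\mathcal L_n$ by retaining only good labelings for which every class of size $k_0$ has $\Lambda\le T$. We choose $T$ later. Put
$$W_j=e^{\binom j2\beta^2}\quad(j<k_0),\qquad W_{k_0}=E_1[e^\Lambda;\Lambda\le T].$$

For good labelings $\ell,\ell'$, let $A,A'$ be the adjacency matrices of their within-class graphs. The null expectation of the product of their untruncated likelihood ratios is
$$\prod_{\mathbf z}\det(I-\lambda_{\mathbf z}^2AA')^{-d/2}=\exp\Big\{\sum_{\mathbf z}\frac d2\sum_{k\ge1}\frac{\lambda_{\mathbf z}^{2k}}k\mathrm{tr}(AA')^k\Big\}.\tag{S.16}$$

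Form a bipartite multigraph on two copies of $\{1,\dots,M\}$, with an edge $(\ell_i,\ell_i')$ for each observation. Its *core* is its largest subgraph of minimum degree at least two. Let $V$ be the number of edges in the core.

The $k=1$ term in the exponent of (S.16) is $\beta^2$ times the number of pairs of parallel edges. Each closed walk counted by $\mathrm{tr}(AA')^k$ lies in the core, so this trace is at most $Vk_0^{2k}$. The terms with $k\ge2$ therefore sum to at most
$$CV\log^2M/\min(p,q)=o(1)V.$$

A bundle of $k_0$ parallel edges is a whole class in both labelings. It factors out of the expectation and contributes $W_{k_0}$ after truncation. Drop all other truncations. The truncated product then has expectation at most $e^{o(1)V}\prod W_j$, where the product runs over bundles in the core and $j$ is the multiplicity.

**Step 2: summing over cores.** For independent uniform labelings, a specified multigraph is contained in the random one with probability at most $\prod(n/M^2)^j/j!$. Give a bundle of multiplicity $j$ the weight
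$$\{1+o(1)\}(n/M^2)^jW_j/j!.$$
Weights multiply over components. Thus $E_0\widetilde{\mathcal L}^2$ is at most the exponential of the total weight of connected cores with at most $n$ edges and multiplicities at most $k_0$.

Define
$$\mathcal A=M^2\sum_{j=2}^{k_0}\frac{(n/M^2)^j}{j!}W_j,$$
and suppose that $\mathcal A$ is bounded. Consider a connected core with $u$ single edges and $t$ multiple bundles. It has at most $s=u$ vertices if $t=0$, and at most $s=u+t+1$ otherwise. The number of ways to place its bundles is at most
$$\frac{(2M)^s}{s!}\cdot\frac{s^{2(u+t)}}{u!\,t!}\le(CM)^s.$$

Cores with $t=0$ have total weight at most $\sum_{u\ge1}(Cn/M)^u=o(1)$. Cores with $(u,t)=(0,1)$ have total weight $\mathcal A+o(1)$. The remaining weight is at most
$$\sum_{t\ge1,\ (u,t)\ne(0,1)}CM\Big(\frac{Cn}M\Big)^u\Big(\frac{C\mathcal A}M\Big)^t=o(1).$$
Consequently,
$$E_0\widetilde{\mathcal L}^2\le e^{\mathcal A+o(1)}.\tag{S.17}$$

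**Step 3: choosing the truncation.** Suppose first that $r\le2/3$, so that $r<2(1-\theta)$. Take $T=\infty$. The $j$th term of $\mathcal A$ is $M^{g(j)+o(1)}$, where
$$g(j)=2-j(2-\theta)+r\tbinom j2<(j-2)\{j(1-\theta)-1\}\le0.\tag{S.18}$$
Hence $\mathcal A\to0$.

Now suppose $2/3<r<2$. Then $\theta<2/3$ and $k_0=2$. The inequality $\theta<\theta^*(r)$ is equivalent to $\sqrt r+\sqrt{4\theta-2}<2\sqrt\theta$.

Put $u=\{(2+\epsilon)\log m\}^{1/2}$. For small fixed $\epsilon>0$, we have $u<\beta$ and $\limsup(\beta+u)^2/\log n<4$. Take $T=\beta^2/2+\beta u$. Applying (S.15) with $s=u/\beta$ gives
$$P_1(\Lambda>T)\le2e^{-u^2/2},\qquad W_2\le e^{(1-s)T}E_1e^{s\Lambda}\le2e^{\beta^2/2+\beta u-u^2/2}.$$
The first bound shows that truncation removes vanishing probability. The second gives
$$\mathcal A\le C(m/n)^2W_2\le Cn^{-2}e^{(\beta+u)^2/2}\to0.$$

In both cases $E_0\widetilde{\mathcal L}\to1$, and (S.17) gives $E_0\widetilde{\mathcal L}^2\to1$. Since $\widetilde{\mathcal L}\le\mathcal L_n$ and $E_0\mathcal L_n=1$, we conclude that $E_0|\mathcal L_n-1|\to0$. $\square$

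## S.7 Proof of Theorem 5

Here $b_{\mathbf z}=\beta_{\mathbf z}$ and $\theta=1-r/2>r$. Theorem 1 gives the null limit. Since $\psi(1,r_{\mathbf z})<\psi(1,r)=0$, condition (S.9) holds under (3).

The lognormal terms in (S.11) have mean $e^{\beta^2}$. Truncating at $\mathcal N_{ij}\le\beta+\sqrt\beta$ retains a fraction $1-o(1)$ of this mean. The ratio of any retained term to $me^{\beta^2}$ is at most
$$M^{r/2-(1-r)+o(1)}\to0.$$
Each term depends on only a bounded number of others. Chebyshev's and Markov's inequalities therefore give $S(\beta_{\mathbf x},\beta_{\mathbf y})=\{1+o_P(1)\}me^{\beta^2}$.

The sums with only one kernel are of smaller order, and $\sigma\sim e^{\beta^2/2}$. Thus
$$\frac{\langle H^1,G^1\rangle}{\sqrt2\,n\sigma}=\{1+o_P(1)\}\frac{ne^{\beta^2/2}}{\sqrt2\,M}\to\nu.$$
By (S.10), $Z_n\xrightarrow dN(\nu,1)$ under (3).

We next apply (S.17). The $j=2$ term of $\mathcal A$ tends to $\nu^2$. The exponent defined in (S.18) now equals $(j-2)(jr/2-1)$, which is negative for $2<j<2/r$.

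If $k_0<2/r$, take $T=\infty$. If $k_0=2/r$, take $T=\frac34\binom{k_0}2\beta^2$. In the latter case a good labeling has at most $M^{o(1)}$ classes of size $k_0$. By (S.15), each fails the truncation with probability at most $M^{-c}$. Also $W_{k_0}\le e^T$, so the last term of $\mathcal A$ vanishes. In both cases,
$$E_0|\mathcal L_n-\widetilde{\mathcal L}|\to0,\qquad\limsup E_0\widetilde{\mathcal L}^2\le e^{\nu^2}.$$

Put $f_\nu(z)=e^{\nu z-\nu^2/2}$, so that $Ef_\nu(\mathcal N_1)^2=e^{\nu^2}$. For bounded continuous $f$, the limit under the alternative gives
$$E_0\widetilde{\mathcal L}f(Z_n)\to Ef_\nu(\mathcal N_1)f(\mathcal N_1).$$
Expanding the square and using the null limit,
$$\limsup E_0\{\widetilde{\mathcal L}-f(Z_n)\}^2\le E\{f_\nu(\mathcal N_1)-f(\mathcal N_1)\}^2.$$
Take $f=\min(f_\nu,C)$ and let $C\to\infty$. Then $\mathcal L_n-f_\nu(Z_n)\to0$ in null probability. Since $Z_n$ is tight, this is the stated expansion of $\log\mathcal L_n$. The same bounds make $\mathcal L_n$ uniformly integrable, and the Neyman–Pearson lemma gives the optimality statement. $\square$
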